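\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator*{\esssup}{ess\,sup}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Faber polynomials for non-convex sets]{Faber polynomials of operators for non-convex sets: a proof by one scalar integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beckermann and Crouzeix bounded $\|F_n(A)\|$, independently of $n$, for the Faber polynomials of a convex set containing the numerical range of $A$ from which a suitable disk has been removed. We derive their theorem, with the same constants, from a single scalar contour integral. Cauchy's theorem gives the value of this integral, and the hypotheses on $A$ bound its integrand directly.
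\end{abstract}

\maketitle

\noindent{\bf Key words:} Faber polynomials, numerical range, GMRES.

\noindent{\bf Classification AMS:} 47A12, 65F10.

\section{Introduction and statement of the main result}

Let $A$ be a bounded operator on a complex Hilbert space, with spectrum $\sigma(A)$ and numerical range $W(A)=\{\langle Au,u\rangle\,;\ \|u\|=1\}$. The inner product is linear in its first argument. After $n$ steps of GMRES, the relative residual is at most
\[
 \delta_n(A)=\min\{\|p(A)\|\,;\ p\in\PP_n,\ p(0)=1\},
\]
where $\PP_n$ stands for the polynomials of degree at most $n$, see \cite{GT}. Good candidates for $p$ come from the Faber polynomials of a set which contains $\sigma(A)$ and stays away from the origin.

Let $E$ be the compact set bounded by a rectifiable Jordan curve $\partial E$, oriented positively. Let $\Phi$ be the conformal map of $\C\setminus E$ onto $\{|w|>1\}$ with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. It extends continuously to $\partial E$, where $|\Phi|=1$ \cite[Theorem~2.6]{P}. The Faber polynomial $F_n$ is determined by $F_n(z)-\Phi(z)^n=O(1/z)$ at infinity. Estimates for $F_n$, going back to K\"ovari and Pommerenke \cite{KP}, involve the number
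\[
 v(E)=\esssup_{z\in\partial E}\ \frac1\pi\int_{\partial E\setminus\{z\}}|d_\zeta\arg(\zeta-z)|,
\]
which is $1$ for convex sets. Beckermann \cite{B} proved that $\|F_n(A)\|\le2$ if $E$ is convex and contains $W(A)$. This says nothing about $\delta_n(A)$ when $0\in W(A)$. The following theorem of Beckermann and Crouzeix \cite[Theorem~2]{BC} allows a disk around the origin to be cut out.

\begin{theorem}\label{thm}
Let $A$ be invertible, let $E_1\supset W(A)$ be compact and convex, and let $r>0$. Assume that $E=\{z\in E_1\,;\ |z|\ge r\}$ is simply connected, with boundary as above. Then, for every $n\ge1$:

\noindent{\bf (a)} $\|F_n(A)\|\le 1+v(E)$ if $\|A^{-1}\|\le 1/r$;

\noindent{\bf (b)} $\|F_n(A)\|\le 2v(E)$ if $|z|\le 1/r$ for all $z\in W(A^{-1})$.
\end{theorem}

The proof in \cite{BC} represents $F_n(A)$ by the operator-valued double-layer potential, a tool due to B.~and F.~Delyon \cite{DD}. The kernel is shifted by the negative part of its lowest spectral value, and a norm inequality for positive operator-valued measures is applied. The shift is then estimated by operator identities, and $v(E)$ is computed. Lower bounds for the same kernel underlie the later work on non-convex spectral sets \cite{CG,CG2,PT}.

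Here we integrate the scalar function $\langle(\zeta-A)^{-1}h,h\rangle$, where $h=\Phi(\zeta)^nx-y$ and $x,y$ are unit vectors. This one integral takes the place of both the representation formula and the norm estimate \cite[Lemmas~3 and~4]{BC}. No adjoint, positive operator or shifted kernel is needed, and the constants come from $\|h\|\le2$. We also write out the passage to spectra which meet $\partial E$, only mentioned in \cite{BC}.

Several ingredients are borrowed. Testing a Toeplitz form on a binomial is a classical way to prove Carath\'eodory's coefficient inequality for functions of positive real part. A two-term vector function, built from a function holomorphic inside the domain, also occurs in the Lorist--Schwenninger proof of Crouzeix's conjecture \cite{LS}, as presented in \cite[\S2]{CG2}. The Cauchy integrals \eqref{cauchy} and the geometric observation in Step~2 appear in \cite{BC}, and \eqref{convex} and \eqref{circle} are vector forms of the kernel bounds found there.

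We prove the integral identity and the theorem in \S2. In \S3 we draw from the same computation a bound for $\delta_n(A)$.

\section{Proof of the main result}

\begin{lemma}\label{lem}
Let $E$ be bounded by a rectifiable Jordan curve and contain $\sigma(A)$ in its interior. Given unit vectors $x,y$ and $n\ge1$, put, for $\zeta\in\partial E$,
\[
 h=\Phi(\zeta)^nx-y,\qquad u=(\zeta-A)^{-1}h.
\]
Then
\begin{equation}\label{identity}
 \frac1{2\pi i}\int_{\partial E}\langle u,h\rangle\,d\zeta=2-\langle F_n(A)x,y\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Write $R=(\zeta-A)^{-1}$, and set $F_0=1$ and $F_m=0$ for $m<0$. For each integer $m$, the function $(\Phi^m-F_m)R$ is holomorphic outside $E$, continuous up to $\partial E$, and $O(\zeta^{-2})$ at infinity. Its integral therefore vanishes, and Cauchy's formula gives
\begin{equation}\label{cauchy}
 \frac1{2\pi i}\int_{\partial E}\Phi^mR\,d\zeta=F_m(A).
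\end{equation}
Since $|\Phi|=1$ on $\partial E$, we have there
\[
 \langle u,h\rangle=\langle Rx,x\rangle+\langle Ry,y\rangle-\Phi^n\langle Rx,y\rangle-\Phi^{-n}\langle Ry,x\rangle .
\]
By \eqref{cauchy}, the four terms contribute $1$, $1$, $-\langle F_n(A)x,y\rangle$ and $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $S=\{z\in E_1\,;\ |z|=r\}$ be the circular part of $\partial E$, and let $r\omega$ be its length. Put $\kappa=1$ in case (a) and $\kappa=2$ in case (b). Both assertions follow from the two inequalities
\begin{equation}\label{goal}
 \|F_n(A)\|\le 2+\kappa\,\omega/\pi,\qquad 1+\omega/\pi\le v(E).
\end{equation}

\smallskip\noindent
{\it Step 1. The norm bound.} Suppose for now, as in \cite{BC}, that $\sigma(A)$ lies in the interior of $E$. Take $x,y,h,u$ as in Lemma~\ref{lem}, so that $h=\zeta u-Au$ and $\|h\|\le2$. Almost everywhere on $\partial E$ we have $d\zeta=i\nu\,ds$, with $s$ the arc length and $\nu$ the outer unit normal.

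Off $S$, the vector $\nu$ is an outer normal of the convex set $E_1\supset W(A)$, whence
\begin{equation}\label{convex}
 \Re\langle\nu u,h\rangle=\Re\big(\bar\nu\,(\zeta\|u\|^2-\langle Au,u\rangle)\big)\ge0 .
\end{equation}
On $S$ we have $\nu=-\zeta/r$. The vector $g=Au$ satisfies $g+h=\zeta u=\zeta A^{-1}g$, so the hypothesis on $A^{-1}$ yields
\begin{align*}
 &\text{in case (a):}&\|g+h\|^2&\le\|g\|^2,&&\text{that is,}\quad \Re\langle g,h\rangle\le-\tfrac12\|h\|^2;\\
 &\text{in case (b):}&\Re\langle g+h,g\rangle&\le\|g\|^2,&&\text{that is,}\quad \Re\langle g,h\rangle\le0 .
\end{align*}
In either case,
\begin{equation}\label{circle}
 \Re\langle\nu u,h\rangle=-\frac1r\Re\langle g+h,h\rangle\ge-\frac{\kappa}{2r}\|h\|^2 .
\end{equation}
Taking real parts in \eqref{identity}, we obtain
\begin{equation}\label{main}
 \Re\langle F_n(A)x,y\rangle\le2+\frac{\kappa}{4\pi r}\int_S\|h\|^2\,ds\le2+\frac{\kappa\,\omega}{\pi}.
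\end{equation}
The supremum over $x$ and $y$ gives the first inequality in \eqref{goal}.

\smallskip\noindent
{\it Step 2. Comparison with $v(E)$.} If $\partial E$ has a tangent at $z$, the increment of $\arg(\zeta-z)$ along $\partial E\setminus\{z\}$ is $\pi$. This settles the case $\omega=0$. If $\omega>0$, such points $z$ fill a subset of $S$ of positive length. For each of them, $S$ contributes $-\omega/2$ to the increment, by the inscribed angle theorem and because $S$ is traversed clockwise. The rest of the curve must contribute $\pi+\omega/2$. Hence $\pi v(E)\ge\pi+\omega$.

\smallskip\noindent
{\it Step 3. Spectrum on the boundary.} We always have $\sigma(A)\subset E$, because the spectra of $A$ and $A^{-1}$ lie in the closures of their numerical ranges. To remove the assumption of Step~1, we enlarge $E$ slightly.

Take closed convex polygons $P_k$ which decrease to $E_1$ and contain it in their interiors. Take radii $r_k$ increasing strictly to $r$ such that the circle $|z|=r_k$ avoids the vertices of $P_k$ and is tangent to none of its sides. The compact sets $K_k=\{z\in P_k\,;\ |z|\ge r_k\}$ decrease to $E$, and each is bounded by finitely many disjoint piecewise smooth Jordan curves. Let $\Gamma_k$ be the outer boundary of the component of $K_k$ containing $E$. It has $\sigma(A)$ in its interior. It consists of segments on which $\nu$ is the outer normal of $P_k$, and of arcs, of total angle $\omega_k$, on which $\nu=-\zeta/r_k$. As $r_k<r$, Step~1 applies to $\Gamma_k$, and its Faber polynomials $F_{n,k}$ satisfy
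\[
 \|F_{n,k}(A)\|\le2+\kappa\,\omega_k/\pi .
\]

If $re^{i\theta}\notin E_1$, then $r_ke^{i\theta}\notin P_k$ for large $k$, so $\limsup\omega_k\le\omega$ by Fatou's lemma. A path to infinity which misses $E$ also misses $K_k$ for large $k$, so the exteriors of the $\Gamma_k$ increase to $\C\setminus E$. For such an increasing sequence, Carath\'eodory's kernel theorem \cite[Theorem~1.8]{P} gives locally uniform convergence of the normalized conformal maps to $\Phi$. The Laurent coefficients of their $n$th powers then converge as well. Thus $F_{n,k}(A)\to F_n(A)$, which proves \eqref{goal} in general.
\end{proof}

\begin{remark}
{\bf (a)} For a convex set $E\supset W(A)$, only \eqref{identity} and \eqref{convex} are needed in Step~1, and we recover the bound $2$ of \cite{B}.

\noindent{\bf (b)} Step~3 uses no regularity of $\partial E$. The bound $2+\kappa\omega/\pi$ therefore holds whenever $E$ has more than one point and both $E$ and $\C\setminus E$ are connected.

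\noindent{\bf (c)} Several disks $|z-a_j|<r_j$ may be removed, as in \cite[Remark~5]{BC}. Suppose that each pair $(A-a_j,r_j)$ satisfies the hypothesis of (a) or (b), and that $\partial E$ is a rectifiable Jordan curve surrounding $\sigma(A)$. Taking $g=(A-a_j)u$ on the $j$th circle in Step~1, we get $\|F_n(A)\|\le2+\sum_j\kappa_j\omega_j/\pi$, where $\kappa_j$ and $\omega_j$ refer to that circle.
\end{remark}

\section{An application to Krylov subspace methods}

Put $\gamma=1/|\Phi(0)|<1$. The estimate for GMRES obtained in \cite{BC}, where it is shown that $v(E)=1+\omega/\pi$, reads
\[
 \delta_n(A)\le\frac{(2+\kappa\omega/\pi)\,\gamma^n}{1-v(E)\gamma^{n+1}}\qquad\text{if }v(E)\gamma^{n+1}<1 .
\]
If we keep the exact value of $\|h\|^2$ in \eqref{main}, the contribution of the arc to the leading factor is halved.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, let $\rho=2+\kappa\omega/(2\pi)$. Then
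\[
 \delta_n(A)\le\frac{\rho\,\gamma^n}{1-(\rho+1)\gamma^n}\qquad\text{if }(\rho+1)\gamma^n<1 .
\]
\end{corollary}

\begin{proof}
In the setting of Step~1, insert $\|h\|^2=2-2\Re(\Phi^n\langle x,y\rangle)$ into the first inequality of \eqref{main}. This gives
\begin{equation}\label{shift}
 \|F_n(A)+cI\|\le\rho,\qquad c=\frac{\kappa}{2\pi r}\int_S\Phi^n\,ds .
\end{equation}
In general we apply this on the curves $\Gamma_k$. The corresponding constants are bounded by $\kappa$ and do not depend on $A$. Let $c$ be one of their limit points. Then $p=F_n+c$ satisfies $\|p(A)\|\le\rho$ for every operator obeying the hypotheses, in particular for every scalar $z\in E$. The function $p-\Phi^n$ is holomorphic outside $E$, infinity included, and is bounded by $\rho+1$ on $\partial E$. By the maximum principle, $|p(0)|\ge\gamma^{-n}-\rho-1$. It remains to use $\delta_n(A)\le\|p(A)\|/|p(0)|$.
\end{proof}

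Inequality \eqref{shift} is implicit in the proof of \cite[Lemma~4]{BC}. The same number $\rho$ is the bound for the spectral constant of $E$ given in \cite[\S4]{CG2}.

\end{document}
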